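# The Number of Stages Needed in Joint Source-Channel Vector Quantization for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multi-stage vector quantizer (MSVQ) sends several short indexes over noisy channels and adds up the codevectors that the received indexes select. We ask how many stages it needs to convey a $K$-sparse vector in $\mathbb R^N$ observed through compressed sensing (CS). For arbitrary discrete channels and codebooks of size polynomial in $N/K$, the answer is $K/G$ up to constant factors, where $G$ is a Le Cam-type capacity of one stage. The converse covers jointly optimized encoders and codebooks. For a binary symmetric channel of capacity $C$, we evaluate the answer for every stage length. Stages of $\log_2(N/K)/C$ bits attain the order-optimal total rate $K\log(N/K)$. Shortening them by any fixed fraction multiplies the required rate by a power of $N/K$, whose exponent we find exactly. We also show that the usual stage-by-stage design has a distortion floor that joint design avoids.

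## I. Introduction

Shirazinia, Chatterjee and Skoglund [1] developed channel-optimized vector quantizers for CS measurements. Since full search is exponential in the rate, they also proposed a multi-stage version, COMSVQ-CS. They simulated two stages and noted that realistic dimensions would call for more.

Their lower-bound on the mean square error (MSE) depends on the total rate and not on its division into stages. It therefore does not tell whether a quantizer with many short stages still benefits from sparsity. *Our aim is to find the least number of stages of a given size with which any MSVQ can reach a prescribed end-to-end MSE.*

### A. Background

The relevant literature falls into three groups.

1. The first group designs structured quantizers for noisy channels. Channel-matched MSVQ is due to Phamdo, Farvardin and Moriya [2]. Joint codebook design was studied in [3], the CS setting in [1], and channels with feedback recently in [4]. Knagenhjelm and Agrell [5] analyzed channel distortion through the Hadamard transform. We use the general form of that expansion, the principal inertia components [6].

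2. The second group gives performance guarantees without channel noise. Weidmann and Vetterli [7] studied the rate-distortion behavior of sparse sources. Additive codebooks attain the Gaussian rate-distortion function [8], and Reeves and Venkataramanan [9] give finite-length bounds for them.

3. The third group concerns estimation from constrained messages. Acharya, Canonne and Tyagi [10] derive lower-bounds from a $\chi^2$-type trace of the channel. Barnes, Han and Özgür [11] use sub-Gaussian bounds on conditional means. We borrow from both. In their models, however, each message is formed from a separate sample. An MSVQ encoder chooses all indexes together, so its stages can cancel one another's errors.

For $L$ stages of $r$ bits, we know of two earlier necessary conditions for a small MSE. The capacity argument of [1] requires $Lr\gtrsim K\log(N/K)/C$. Counting the dimensions spanned by the codevectors requires $L2^r\gtrsim N$. We show that the better of the two can be too small by a power of $N/K$.

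### B. Contributions

The paper contains:

- Upper- and lower-bounds on the MSE of the best MSVQ over arbitrary discrete channels, with absolute constants (Proposition 1).
- The required number of stages over a binary symmetric channel (BSC), up to constants and uniformly in $N$, $K$ and $r$ (Propositions 2 and 3).
- The exact exponent of the codebook size needed at compressive rates (Proposition 4).
- A distortion floor for sequential design, which is attained for one-bit stages (Proposition 5).

### C. Outline

Section II fixes the source model. Sections III and IV treat general channels and the BSC. Section V examines sequential design, and Section VI concludes. The two longer proofs are in the appendices.

### D. Notations

Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, $\log$ has base 2, and $\bar p=1-p$. The letter $c$ denotes positive absolute constants, and $c_\epsilon$ denotes positive constants depending only on $\epsilon$. Their values may change between occurrences.

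## II. Preliminaries of CS

As in [1], the source $\mathbf X\in\mathbb R^N$ has a uniformly drawn support $\mathcal S$ of size $K$ and i.i.d. standard Gaussian entries on $\mathcal S$. We write
$$n\triangleq N/K$$
and assume $n\ge2$. Then $\mathbb E\|\mathbf X\|^2=K$ and $\operatorname{cov}\mathbf X=\mathbf I_N/n$. Every set $\mathcal T$ satisfies $\Pr(\mathcal T\subset\mathcal S)\le n^{-|\mathcal T|}$. Expanding the product therefore gives, for $z_t\geq 0$,
$$\mathbb E\prod_{t\in\mathcal S}(1+z_t)\le\prod_{t=1}^N(1+z_t/n).\tag{1}$$

The encoder observes $\mathbf Y$, which equals $\mathbf{\Phi X}$ plus independent noise. The sensing matrix and the noise law are arbitrary. Let $\widetilde{\mathbf X}=\mathbb E[\mathbf X|\mathbf Y]$ and $D_{cs}=\mathbb E\|\mathbf X-\widetilde{\mathbf X}\|^2$. If $\widehat{\mathbf X}$ depends on $\mathbf X$ only through $\mathbf Y$, orthogonality gives
$$D\triangleq\mathbb E\|\mathbf X-\widehat{\mathbf X}\|^2=D_{cs}+\mathbb E\|\widetilde{\mathbf X}-\widehat{\mathbf X}\|^2.\tag{2}$$
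For instance, $D_{cs}=0$ when the measurements are noiseless and every $2K$ columns of $\mathbf\Phi$ are linearly independent.

## III. Joint Source-Channel MSVQ over General Channels

### A. System Description and Performance Criterion

The encoder maps $\mathbf Y$ to indexes $I_1,\dots,I_L$, where $I_l$ has $R_l\geq 1$ bits. Index $I_l$ passes through a discrete channel $W_l$ with output $J_l$, and the channels act independently. The decoder forms
$$\widehat{\mathbf X}=\sum_{l=1}^L\mathbf c_l(J_l).$$
Let $D^\star$ be the infimum of $D$ over all encoders and codebooks.

Put $\mathbf X^\circ=\mathbb E[\widehat{\mathbf X}|I_1,\dots,I_L]$. Independence of the channels gives
$$D=\mathbb E\|\mathbf X-\mathbf X^\circ\|^2+\sum_l v_l,\qquad v_l\triangleq\mathbb E\big\|\mathbf c_l(J_l)-\mathbb E[\mathbf c_l(J_l)|I_l]\big\|^2.\tag{3}$$

Consider one stage, with input law $P$ and output law $Q$, and discard symbols of probability zero. The operator $(\mathsf M\psi)(i)=\mathbb E[\psi(J)|I=i]$ is a contraction from $L^2(Q)$ to $L^2(P)$. Take an orthonormal eigenbasis $\psi_0=1,\psi_1,\dots$ of $\mathsf M^*\mathsf M$, with eigenvalues $1=\sigma_0^2\ge\sigma_1^2\ge\cdots$. Expanding the codebook in this basis gives
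$$\mathbf c=\sum_k\mathbf a_k\psi_k,\qquad v=\sum_k(1-\sigma_k^2)\|\mathbf a_k\|^2.\tag{4}$$

### B. Analysis of MSE

Let $\Lambda(i,j)=W(j|i)/Q(j)$, and let $\mathbb E_0$ denote expectation under the product law $P\times Q$. We define the *yield* of the channel $W$ as
$$G(W)\triangleq\max_P\ \mathbb E_0\frac{(\Lambda-1)^2}{\Lambda+n}=\max_P\sum_{i,j}P(i)\frac{(W(j|i)-Q(j))^2}{W(j|i)+nQ(j)}.\tag{5}$$
The maximized quantity is a skewed Le Cam divergence between the joint law and the product law.

**Proposition 1.** *For arbitrary channels $W_1,\dots,W_L$, let*
$$\tau=\frac1K\sum_lG(W_l),\qquad\tau^+=\frac1K\sum_lG(W_l)\Big(1+\frac{R_l}{\log n}\Big).$$
*If $\tau>0$, then*
$$1-c\,\tau^+\ln\Big(e+\frac1{\tau^+}\Big)\ \le\ \frac{D^\star}K\ \le\ \frac{D_{cs}}K+\frac{28\ln^2(e+\tau)}{\tau}.\tag{6}$$
*The lower-bound holds even when the encoder observes $\mathbf X$.*

*Proof:* Section III-C proves the upper-bound, and Appendix A proves the lower-bound. ∎

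**Remark 1.** If $2^{R_l}\le n^a$ for all $l$, then $\tau\le\tau^+\le(1+a)\tau$. The yields of the stages thus add. When their sum is much smaller than $K$, no MSVQ does appreciably better than $\widehat{\mathbf X}=\mathbf 0$. When it is much larger than $K$, the normalized MSE is close to $D_{cs}/K$.

### C. Quantizer Design

The construction combines random coding with Maurey's method of averaging randomly sampled signed coordinates [12].

Split the coordinates into $K$ blocks of size at most $m=\lceil n\rceil$, and let $A=\ln(e+\tau)$. Define a clipping map on each block $\mathcal B$ by
$$\Gamma(\mathbf x)_{\mathcal B}=\frac{A\,\mathbf x_{\mathcal B}}{\max(A,\|\mathbf x_{\mathcal B}\|_1)}.$$
Each stage uses a law $P$ attaining (5) for its channel and performs the following steps with fresh randomness.

1. Choose a block $\mathcal B$ uniformly. For each $t\in\mathcal B$, draw independent channel inputs $U_t^+,U_t^-\sim P$. The decoder knows these choices.
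2. Draw $\mathbf x$ from the posterior law of $\mathbf X$ given $\mathbf Y$.
3. Select $t\in\mathcal B$ with probability $|\Gamma(\mathbf x)_t|/A$ and send $U_t^{\operatorname{sign}x_t}$. With the remaining probability, send a fresh sample from $P$.
4. On receiving $J$, put $\Lambda_t^\pm=\Lambda(U_t^\pm,J)$ and form the vector $\mathbf h$ supported on $\mathcal B$ with entries
$$h_t=\frac{\Lambda_t^+-\Lambda_t^-}{\Lambda_t^++\Lambda_t^-+2m}.$$

If $t$ is not selected, then $(U_t^+,U_t^-,J)$ has law $P\times P\times Q$. We write $\mathbb E_0$ for this law too, and note that $\mathbb E_0h_t=0$. If $U_t^\pm$ is sent, the triple has density $\Lambda_t^\pm$ with respect to this law. By symmetry, $h_t$ then has mean $\pm\mu$, where
$$\mu=\frac12\mathbb E_0\frac{(\Lambda_t^+-\Lambda_t^-)^2}{\Lambda_t^++\Lambda_t^-+2m}\ge\frac12\mathbb E_0\frac{(\Lambda-1)^2}{\Lambda+1+2m}\ge\frac{G(W)}7.$$
The first inequality is Jensen's inequality over $U_t^-$, applied to the convex function $x^2/y$. The second uses $1+2m\le3.5n$.

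The selected coordinate has second moment $\frac12\mathbb E_0[(\Lambda_t^++\Lambda_t^-)h_t^2]$. The others contribute at most $m\,\mathbb E_0h_t^2$ in total. These two quantities sum to $\mu$. Hence, for stage $l$,
$$\mathbb E[\mathbf h_l|\mathbf Y]=\frac{\mu_l}{KA}\mathbb E[\Gamma(\mathbf X)|\mathbf Y],\qquad\mathbb E\|\mathbf h_l\|^2\le\mu_l.$$

Take $\mathbf c_l=KA\,\mathbf h_l/\sum_k\mu_k$. The stages are independent given $\mathbf Y$, so
$$\mathbb E\|\widetilde{\mathbf X}-\widehat{\mathbf X}\|^2\le\mathbb E\|\mathbf X-\Gamma(\mathbf X)\|^2+7KA^2/\tau.$$

On one block, the squared clipping error is at most $(\|\mathbf X_{\mathcal B}\|_1-A)_+^2\le e^{\|\mathbf X_{\mathcal B}\|_1-A}$. A standard Gaussian $Z$ has $\mathbb Ee^{|Z|}<3$, so (1) gives $\mathbb Ee^{\|\mathbf X_{\mathcal B}\|_1}\le(1+2/n)^m\le e^3$. The total clipping error is thus at most $Ke^{3-A}\le 21K/\tau$.

By (2), the upper-bound in (6) holds on average over the randomness of the scheme. That randomness can be generated from a seed independent of $(\mathbf X,\mathbf Y)$ and of the channel noise. Fixing a good seed gives a deterministic MSVQ.

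## IV. Joint Source-Channel MSVQ over a BSC

### A. Required Number of Stages

Let $\mathsf B_\epsilon$ be the transition matrix of $r$ uses of a BSC with cross-over probability $\epsilon\in(0,1/2)$, and let $C$ be the capacity per use. Define
$$b_w=\binom rw\epsilon^w\bar\epsilon^{\,r-w},\qquad\lambda_w=2^r\epsilon^w\bar\epsilon^{\,r-w},\qquad g(r)=\sum_{w=0}^rb_w\min\Big(1,\frac{\lambda_w}n\Big).$$

The maximum in (5) ranges over all laws on $\{0,1\}^r$, including those supported on channel codes. None of them improves on the uniform law by more than a constant factor.

**Proposition 2.** *For all $r\ge1$ and $n\ge2$,*
$$\tfrac16(1-2\epsilon)^2g(r)\le G(\mathsf B_\epsilon)\le c_\epsilon\,g(r).$$

*Proof:* See Appendix B. ∎

We also need a fact about $F_w=\sum_{u\le w}b_u$:
$$F_w\ge c_\epsilon\quad\text{whenever }w\ge\max(0,\epsilon r-\sqrt r).\tag{7}$$
For large $r$ this follows from the central limit theorem. For the remaining $r$ it follows from $F_w\ge\bar\epsilon^{\,r}$.

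For $s>0$, let $C_{1+s}=1+\frac1s\log(\epsilon^{1+s}+\bar\epsilon^{\,1+s})$, and let $C_1=C$. Define
$$\mathcal E(\beta)\triangleq\max_{0\le s\le1}s\,(1-\beta C_{1+s}).$$
Since $C_{1+s}$ decreases to $C$ as $s\downarrow0$, we have $\mathcal E(\beta)>0$ exactly when $\beta<1/C$.

**Proposition 3.** *Fix $\delta\in(0,1)$ and suppose $D_{cs}\le\delta K/2$. Let $L^\star$ be the least number of $r$-bit stages for which $D^\star\le\delta K$. Then*
$$L^\star\asymp\left\lceil\frac{K}{g(r)\,(1+r/\log n)}\right\rceil,\tag{8}$$
*where $\asymp$ hides factors depending only on $\epsilon$ and $\delta$. In particular:*

*i. If $rC\ge\log n$, the total rate is $rL^\star\asymp\max(r,K\log n)$.*

*ii. If $(2\bar\epsilon)^r\le n$, then $L^\star\asymp N2^{-rC_2}$.*

*iii. If $n\to\infty$ and $r/\log n\to\beta<\infty$, with $K$ varying arbitrarily, then*
$$L^\star=K\,n^{\mathcal E(\beta)+o(1)}.$$

*Proof:* By (6), $D^\star\le\delta K$ forces $\tau^+$ to exceed a positive constant depending on $\delta$. With Proposition 2, this gives the lower estimate in (8).

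Let $r_0=\lceil(\log n)/C\rceil$. If $r\ge r_0$, then $\lambda_w\ge2^{rC}\ge n$ for all $w\le\epsilon r$. Hence $c_\epsilon\le g(r)\le1$ by (7).

For $r\le r_0$, the factor $1+r/\log n$ is bounded, and the upper estimate follows from (6) and Proposition 2. For $r>r_0$, one stage can emulate $\lfloor r/r_0\rfloor\asymp1+r/\log n$ stages of $r_0$ bits, by concatenating their indexes and adding their codevectors. This proves (8) and (i).

In case (ii), every $\lambda_w$ is at most $n$. So $g(r)=2^{rC_2}/n$, and $r/\log n$ is bounded.

For (iii), put $\ell(\alpha)=1+\alpha\log\epsilon+\bar\alpha\log\bar\epsilon$, and let $d(\cdot\|\cdot)$ be the binary divergence. We have $\lambda_w=2^{r\ell(w/r)}$, and $b_w$ is within a factor $r+1$ of $2^{-rd(w/r\|\epsilon)}$. Therefore
$$-\frac{\log g(r)}{\log n}\to\min_{0\le\alpha\le1}\ \max_{0\le s\le1}\big\{\beta d(\alpha\|\epsilon)+s(1-\beta\ell(\alpha))\big\}.$$
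The objective is convex in $\alpha$ and linear in $s$, so the minimum and maximum may be exchanged. Finally, $\min_\alpha\{d(\alpha\|\epsilon)-s\ell(\alpha)\}=-sC_{1+s}$. ∎

**Remark 2.** With any fixed stage length, (ii) shows that the total rate must be of order $N$, even for $K=1$. Sparsity then brings no saving in order.

**Remark 3.** Up to normalization, $\mathcal E$ is the known soft-covering exponent of i.i.d. random codes in relative entropy [13]. Here it describes the optimum over all codes for a different problem.

**Example 1.** Take $\epsilon=0.11$, so that $C\approx0.5$. The table lists exponents of $L^\star/K$ as a power of $n$.

| $\beta=r/\log n$ | 0 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| Better of the capacity and dimension bounds | 1 | 0.50 | 0 | 0 | 0 |
| True exponent $\mathcal E(\beta)$ | 1 | 0.66 | 0.31 | 0.04 | 0 |

### B. Complexity of MSVQ

The search and memory costs counted in [1] are governed by $\sum_l2^{R_l}$, the total number of codevectors. We now allow unequal stage rates.

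**Proposition 4.** *Fix $\epsilon$ and $\delta\in(0,1)$, and let $n\to\infty$. Every sequence of MSVQs with $D\le\delta K$ and total rate at most $Kn^{o(1)}$ satisfies*
$$\sum_l2^{R_l}\ge K\,n^{1/C-o(1)}.$$
*The exponent $1/C$ is attained when $D_{cs}\le\delta K/2$.*

*Proof:* Fix $0<\beta<1/C$. Since $\min(1,x)\le x^s$ for $0\le s\le1$, we have $g(r)\le n^{-\mathcal E(\beta)}$ whenever $r\le\beta\log n$. There are at most $Kn^{o(1)}$ stages, so those with $R_l\le\beta\log n$ contribute $o(1)$ to $\tau^+$.

By (6), $\tau^+$ is bounded away from zero. Since $g\le1$, the rates of the other stages must sum to $\Omega(K\log n)$. For large $n$, each of them has $2^{R_l}\ge R_l\,n^\beta/(\beta\log n)$. Hence $\sum_l2^{R_l}=\Omega(Kn^\beta)$, and we let $\beta\uparrow1/C$.

Attainability follows from Proposition 3(i) with $r=r_0$. ∎

## V. Sequentially Designed MSVQ

COMSVQ-CS trains one stage at a time. Its codebooks satisfy [1, eq. (25)]
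$$\mathbf c_l(j)=\mathbb E\Big[\mathbf X-\sum_{t<l}\mathbf c_t(J_t)\,\Big|\,J_l=j\Big].\tag{9}$$

**Proposition 5.** *Suppose that (9) holds and that $\sigma_1^2\le\eta<1$ at every stage. Then, for all $L$ and all encoders,*
$$D\ge D_{cs}+\frac{1-\eta}{2-\eta}(K-D_{cs}).\tag{10}$$
*For $r$-bit BSC stages one may take $\eta=1-(\epsilon/\bar\epsilon)^r$. For $r=1$ one may take $\eta=(1-2\epsilon)^2$. In the latter case, if the measurement noise is symmetric and $\Pr(\mathbf Y=\mathbf 0)=0$, some sequential design attains (10) as $L\to\infty$.*

*Proof:* By (9) and induction, each $\mathbf c_l(J_l)$ has mean zero and lowers the MSE by exactly $\mathbb E\|\mathbf c_l\|^2$. Thus $\sum_l\mathbb E\|\mathbf c_l\|^2=K-D$. Equations (3) and (4) give $D\ge D_{cs}+(1-\eta)(K-D)$, which is (10).

For $r$ bits, $W(j|i)\ge(\epsilon/\bar\epsilon)^rQ(j)$. The conditional variance of any function of $J$ given $I$ is therefore at least $(\epsilon/\bar\epsilon)^r$ times its variance. For one bit, put $\theta=1-2\epsilon$. Then $\sigma_1^2=\theta^2\operatorname{var}I/\operatorname{var}J\le\theta^2$.

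To attain the bound, label bits by $\pm1$ and start from $\mathbf Z_0=\widetilde{\mathbf X}$, which is an odd function of $\mathbf Y$. At stage $l$, choose a unit vector $\mathbf u_l$ maximizing $\mathbb E|\mathbf u^\top\mathbf Z_{l-1}|$, and call the maximum $\nu_l$. Send $I_l=\operatorname{sign}(\mathbf u_l^\top\mathbf Z_{l-1})$, breaking ties so that $I_l$ is odd in $\mathbf Y$.

Then $I_l$ is uniform, and maximality gives $\mathbb E[I_l\mathbf Z_{l-1}]=\nu_l\mathbf u_l$. Condition (9) yields $\mathbf c_l(j)=\theta j\nu_l\mathbf u_l$. The conditional mean of the new residual given $\mathbf Y$ is
$$\mathbf Z_l=\mathbf Z_{l-1}-\theta^2I_l\nu_l\mathbf u_l,$$
which is again odd.

Since $\theta^2\sum_l\nu_l^2\le K$, we have $\nu_l\to0$, so $\mathbf Z_l\to\mathbf 0$ in probability. Also $\|\mathbf Z_l\|^2\le\|\mathbf Z_{l-1}\|^2+\theta^4\nu_l^2$, so $\|\mathbf Z_l\|^2\le\|\mathbf Z_0\|^2+K$. Dominated convergence gives $\mathbb E\|\mathbf Z_L\|^2\to0$. For this design, (3) reads
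$$D=D_{cs}+\mathbb E\|\mathbf Z_L\|^2+(1-\theta^2)(K-D),$$
and the claim follows. ∎

**Example 2.** With one-bit stages, $\epsilon=0.05$ and $D_{cs}=0$, no sequential design reaches a normalized MSE below $0.19/1.19$, about $-8$ dB. With joint design, the MSE tends to zero as $L\to\infty$ by Proposition 1.

## VI. Conclusion

The number of stages that an MSVQ needs for a sparse source is governed by the yield (5). Over a BSC, the quantizer operates at compressive rates only if it uses stages nearly long enough to convey one of $N/K$ positions reliably.

Three matters remain open. We have not found the leading constant in (8). For general channels, our bounds are shown to match only when codebook sizes are polynomial in $N/K$. We have a single-letter exponent only for the BSC.

## Appendix A: Proof of the Lower-Bound in Proposition 1

Codevectors may be very large and cancel across stages, so single-stage bounds cannot simply be added. By (4), however, large coefficients are affordable only in modes with $\sigma_k$ near one. We show that such modes are few and project them out.

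Call a mode $k\ge1$ *reliable* if $\sigma_k^2\ge0.9$.

**Lemma 1.** *If $G(W)\le1/242$, then under any input law there are at most $242\,nG(W)$ reliable modes.*

*Proof:* We reweight the input by the squared norm of its spectral embedding, a device from higher-order Cheeger inequalities [14].

Suppose there are $d\ge1$ reliable modes. The functions $f_k=\mathsf M\psi_k/\sigma_k$, $0\le k\le d$, are orthonormal in $L^2(P)$, and $\mathbb E[f_k(I)|J]=\sigma_k\psi_k(J)$. Put $\mathbf f=(f_0,\dots,f_d)$ and $\hat{\mathbf f}(J)=\mathbb E[\mathbf f(I)|J]$. Both vectors have first entry 1, and
$$\mathbb E\|\mathbf f-\hat{\mathbf f}\|^2=\sum_{k\le d}(1-\sigma_k^2)\le0.1d.$$

Let $\phi(i,j)$ be the cosine of the angle between $\mathbf f(i)$ and $\hat{\mathbf f}(j)$. If $\phi\ge0$, then $\|\mathbf f-\hat{\mathbf f}\|^2\ge\|\mathbf f\|^2(1-\phi^2)$. If $\phi<0$, then $\|\mathbf f-\hat{\mathbf f}\|^2\ge\|\mathbf f\|^2$. In both cases,
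$$\|\mathbf f\|^2(1-\phi)\le2\|\mathbf f-\hat{\mathbf f}\|^2.$$

Use the input law $P'(i)=P(i)\|\mathbf f(i)\|^2/(d+1)$, and mark the associated quantities with primes. The two displays give $\mathbb E'\phi\ge0.8$ under the joint law. Orthonormality gives $\sum_iP'(i)\phi(i,j)^2=1/(d+1)$ for every $j$. Hence $\mathbb E_0'\phi\le1/\sqrt2$.

Since $0.8-1/\sqrt2>1/11$, the Cauchy–Schwarz inequality yields
$$\frac1{121}\le\big(\mathbb E_0'[(\Lambda'-1)\phi]\big)^2\le G(W)\,\mathbb E_0'[(\Lambda'+n)\phi^2]\le G(W)\Big(1+\frac n{d+1}\Big).$$
As $G(W)\le1/242$, this gives $d+1\le242\,nG(W)$. ∎

Call a random vector $\mathbf Z$ *$\xi$-sub-Gaussian* if $\mathbb Ee^{\mathbf u^\top\mathbf Z}\le e^{\xi\|\mathbf u\|^2}$ for all $\mathbf u$. For such a vector and any event $\mathcal A$ of positive probability,
$$\|\mathbb E[\mathbf Z|\mathcal A]\|^2\le4\xi\ln\frac1{\Pr(\mathcal A)}.\tag{11}$$
Indeed, with $\mathbf m=\mathbb E[\mathbf Z|\mathcal A]$, Jensen's inequality gives $\Pr(\mathcal A)e^{\mathbf u^\top\mathbf m}\le e^{\xi\|\mathbf u\|^2}$. Now take $\mathbf u=\mathbf m/(2\xi)$.

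For $A\ge1$, let $\mathbf X'$ have entries $X_t\mathbf 1\{|X_t|\le A\}$. It has mean zero and covariance at most $\mathbf I_N/n$. The next estimate is of Kearns–Saul type [15].

**Lemma 2.** *The vector $\mathbf X'$ is $(A^2/\ln n)$-sub-Gaussian.*

*Proof:* By sign symmetry and (1),
$$\mathbb Ee^{\mathbf u^\top\mathbf X'}\le\prod_t\Big(1+\frac{\cosh(Au_t)-1}n\Big).$$
With $y=\ln n$, it suffices to show that $\ln(1+(\cosh z-1)/n)\le z^2/y$.

For $|z|\ge y$, the left side is at most $|z|\le z^2/y$. For $|z|\le y$, monotonicity of $(\cosh z-1)/z^2$ in $|z|$ bounds it by
$$\frac{z^2}{y^2}(\cosh y-1)e^{-y}=\frac{z^2(1-e^{-y})^2}{2y^2}\le\frac{z^2}y.\qquad∎$$

**Lemma 3.** *Let $\mathbf T$ have mean zero and covariance at most $\mathbf I_N/n$, and be $(4A^2/\ln n)$-sub-Gaussian. Let $\mathbf T\to I\to J$ be a Markov chain, where $I$ has $R$ bits and the channel is $W$. Then*
$$\mathbb E\|\mathbb E[\mathbf T|J]\|^2\le cA^2G(W)(1+R/\log n).$$

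*Proof:* Write $G=G(W)$ and $\mathbf m(i)=\mathbb E[\mathbf T|I=i]$. Split $\Lambda-1=k_0+k_1$, where $k_1=(\Lambda-1)\mathbf 1\{\Lambda>n\}$. By (5),
$$\mathbb E_0k_0^2\le2nG,\qquad\mathbb E_0k_1\le\frac{2n}{n-1}G\le4G.$$
Since $\mathbf T$ has mean zero, $\mathbb E[\mathbf T|J=j]=\mathbf e_0(j)+\mathbf e_1(j)$, where
$$\mathbf e_p(j)=\sum_iP(i)k_p(i,j)\mathbf m(i).$$

The covariance bound gives $\|\mathbf e_0(j)\|^2\le\frac1n\sum_iP(i)k_0(i,j)^2$. Hence $\mathbb E\|\mathbf e_0\|^2\le2G$.

For the second term, put $\kappa(i)=\sum_jQ(j)k_1(i,j)$. We have $k_1\ge0$ and $\sum_iP(i)k_1(i,j)\le1$. Cauchy–Schwarz and (11) therefore give
$$\mathbb E\|\mathbf e_1\|^2\le\sum_iP(i)\kappa(i)\|\mathbf m(i)\|^2\le\frac{16A^2}{\ln n}\sum_iP(i)\kappa(i)\ln\frac1{P(i)}.\tag{12}$$

We claim that $\kappa(i)\le40nG$. In (5), use the equal mixture of $P$ and the point mass at $i$. Its output law is $Q'=(Q+W(\cdot|i))/2$. Whenever $W(j|i)>nQ(j)$,
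$$W(j|i)-Q'(j)\ge\tfrac14W(j|i),\qquad W(j|i)+nQ'(j)\le\tfrac54nW(j|i).$$
Keeping only these terms gives
$$G\ge\frac1{40n}\sum_{j:\Lambda(i,j)>n}W(j|i)\ge\frac{\kappa(i)}{40n}.$$

Finally, $\ln(1/P(i))\le\ln(n2^R)+1/(n2^RP(i))$. The last sum in (12) is thus at most $4G\ln(n2^R)+40G$, and the lemma follows. ∎

We now prove the lower-bound. Fix any MSVQ. Call stage $l$ *strong* if $G(W_l)>1/242$, and *weak* otherwise. Let $V$ collect the input indexes of the strong stages.

Let $\mathcal U\subset\mathbb R^N$ be spanned by the coefficients $\mathbf a_k$ in (4) of all reliable modes of all weak stages. Lemma 1 gives $\dim\mathcal U\le242\,nK\tau$. Let $\mathbf\Pi$ be the orthogonal projection onto $\mathcal U^\perp$, and define
$$\mathbf T=\mathbf\Pi\big(\mathbf X'-\mathbb E[\mathbf X'|V]\big).$$

This vector has mean zero and covariance at most $\mathbf I_N/n$. By Lemma 2 and Jensen's inequality, both $\mathbf X'$ and $\mathbb E[\mathbf X'|V]$ are $(A^2/\ln n)$-sub-Gaussian. By Cauchy–Schwarz, $\mathbf T$ is then $(4A^2/\ln n)$-sub-Gaussian. It is a function of the source and the channel inputs, so Lemma 3 applies at every stage. With $\gamma_l=\mathbb E\|\mathbb E[\mathbf T|J_l]\|^2$, we obtain
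$$\sum_l\gamma_l\le cA^2K\tau^+.\tag{13}$$

For a strong stage, $\mathbb E[\mathbf T^\top\mathbf c_l(J_l)]=0$ because $\mathbb E[\mathbf T|V]=\mathbf 0$.

For a weak stage, the constant mode and the reliable modes contribute nothing to this expectation. The remainder $\mathbf s_l$ of the expansion (4) satisfies $\mathbb E\|\mathbf s_l\|^2\le10v_l$. Hence
$$2\,\mathbb E[\mathbf T^\top\mathbf c_l(J_l)]\le2\sqrt{10\gamma_lv_l}\le10\gamma_l+v_l.$$

Insert $\|\mathbf X-\mathbf X^\circ\|^2\ge2\mathbf T^\top(\mathbf X-\mathbf X^\circ)-\|\mathbf T\|^2$ into (3), and use $\mathbb E[\mathbf T^\top\mathbf X^\circ]=\mathbb E[\mathbf T^\top\widehat{\mathbf X}]$. The terms $v_l$ are absorbed, leaving
$$D\ge K-\mathbb E\|\mathbf X-\mathbf T\|^2-10\sum_l\gamma_l.\tag{14}$$

It remains to bound the three parts of
$$\mathbf X-\mathbf T=(\mathbf X-\mathbf X')+(\mathbf I_N-\mathbf\Pi)\mathbf X'+\mathbf\Pi\,\mathbb E[\mathbf X'|V].$$

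- With $Z$ standard Gaussian, the first has mean square at most $Ke^{-A^2/4}\,\mathbb E[Z^2e^{Z^2/4}]\le3Ke^{-A^2/4}$.
- The second has mean square at most $(\dim\mathcal U)/n\le242K\tau^+$.
- The entropy of $V$ is at most $\sum_{\text{strong}}R_l$ bits. By (11), the third has mean square at most $4A^2\sum_{\text{strong}}R_l/\log n\le968A^2K\tau^+$.

Choose $A^2=4\ln(e+1/\tau^+)$. Then (13) and (14) give the lower-bound in (6). ∎

## Appendix B: Proof of Proposition 2

The first lemma is a special case of the maximum-diversity theorem of Leinster and Meckes [16]. We include a direct proof.

**Lemma 4.** *Let $\mathsf Z$ be a symmetric, positive semidefinite, stochastic $d\times d$ matrix with positive entries. Every probability vector $p$ satisfies $\sum_xp_x/(\mathsf Zp)_x\le d$.*

*Proof:* Put $z=\mathsf Zp$ and $\omega_x=p_x/z_x$. The constant vector is an eigenvector of $\mathsf Z$ with eigenvalue one, and the other eigenvalues are nonnegative. Therefore
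$$\frac1d\Big(\sum_x\omega_x\Big)^2\le\omega^\top\mathsf Z\omega\le\sum_{x,y}\mathsf Z_{xy}p_xp_y\frac{z_x^{-2}+z_y^{-2}}2=\sum_x\omega_x.\qquad∎$$

Fix any input law $P$ on $\{0,1\}^r$. With $|\cdot|$ denoting Hamming weight, define
$$q_w=2^{-r}\sum_j\Pr\big(|I\oplus J|=w\,\big|\,J=j\big)\le1.$$

**Lemma 5.** *For all $w$, $q_w\le c_\epsilon F_w$.*

*Proof:* Put $\Delta=\epsilon r-w$. If $\Delta\le\sqrt r$, the claim follows from (7). Assume from now on that $\Delta>\sqrt r$.

Let $\mathsf S_w$ be the channel that adds a uniform word of weight $w$. Put $\alpha=w/r$ and $\gamma=(\epsilon-\alpha)/(1-2\alpha)$, so that $\Delta/r\le\gamma<1/2$. We first show that, entrywise,
$$\mathsf B_\gamma\mathsf S_w\le\sqrt{2\pi r/\Delta}\ \mathsf B_\epsilon.\tag{15}$$

This is immediate for $w=0$. Otherwise, take independent words $E_1,E_2$ with i.i.d. Bernoulli entries of parameters $\alpha$ and $\gamma$. Their sum has Bernoulli$(\epsilon)$ entries. By Bayes' rule, the ratio of the entries of $\mathsf B_\gamma\mathsf S_w$ and $\mathsf B_\epsilon$ at offset $x$ is
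$$\frac{\Pr(|E_1|=w\mid E_1\oplus E_2=x)}{\Pr(|E_1|=w)}.$$
The denominator is at least $(8r\alpha\bar\alpha)^{-1/2}$ by the standard binomial estimate [17, Lemma 17.5.1].

Under the conditioning, the bits of $E_1$ are independent, each with variance at least $\alpha\bar\alpha\gamma\bar\gamma$. A sum of independent bits with total variance $s^2$ has a characteristic function of modulus at most $e^{-2s^2t^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion, its point masses are at most $\sqrt{\pi/8}/s$. The ratio is therefore at most $\sqrt{\pi/(\gamma\bar\gamma)}$, which proves (15).

Apply (15), and then Lemma 4 with $\mathsf Z=\mathsf B_\gamma$ and $p=\mathsf S_wP$. This gives
$$q_w=b_w2^{-r}\sum_j\frac{(\mathsf S_wP)(j)}{(\mathsf B_\epsilon P)(j)}\le b_w\sqrt{2\pi r/\Delta}.\tag{16}$$
If $\Delta\ge\epsilon r/4$, the lemma follows from $b_w\le F_w$.

Otherwise, put $k=\lfloor r/\Delta\rfloor\le\Delta$ and $y=2\Delta/(\epsilon r)\le1/2$. For $w-k<u\le w$,
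$$\frac{b_{u-1}}{b_u}=\frac{u\bar\epsilon}{(r-u+1)\epsilon}\ge\frac{1-y}{1+y}\ge e^{-3y}.$$
Hence $F_w\ge(k+1)e^{-6/\epsilon}b_w\ge e^{-6/\epsilon}b_w\sqrt{r/\Delta}$. Combining this with (16) proves the lemma. ∎

Let $G_P$ be the objective in (5), and let $H_P=\mathbb E[\Lambda/(\Lambda+n)]$ under the joint law. The function
$$\frac{(\Lambda-1)^2-(1+1/n)^2\Lambda^2}{\Lambda+n}$$
is affine in $\Lambda$, and $\mathbb E_0\Lambda=1$. Consequently,
$$G_P=\Big(1+\frac1n\Big)^2\Big(H_P-\frac1{n+1}\Big).\tag{17}$$

*Upper estimate.* We have $\mathbb E[\Lambda\,\mathbf 1\{|I\oplus J|=w\}]=\lambda_wq_w$. Lemma 5 then gives
$$H_P\le\sum_{w:\lambda_w>n}b_w+\frac{c_\epsilon}n\sum_{w:\lambda_w\le n}\lambda_wF_w.$$
The sequence $\lambda_w$ is geometric with ratio $\epsilon/\bar\epsilon<1$, so
$$\sum_{w:\lambda_w\le n}\lambda_wF_w=\sum_ub_u\sum_{w\ge u:\,\lambda_w\le n}\lambda_w\le\frac{\sum_ub_u\min(\lambda_u,n)}{1-\epsilon/\bar\epsilon}=\frac{n\,g(r)}{1-\epsilon/\bar\epsilon}.$$
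Thus $G_P\le\frac94H_P\le c_\epsilon g(r)$ for every $P$.

*Lower estimate.* Write $G=G(\mathsf B_\epsilon)$. The uniform law has $H_P\ge g(r)/2$, so (17) gives $g(r)/2\le G+1/(n+1)$. A uniform law on two adjacent words has $\Lambda=1\pm(1-2\epsilon)$, so $G\ge(1-2\epsilon)^2/(n+2)$. Together these give $g(r)/2\le3G/(1-2\epsilon)^2$. ∎
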